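# A SHORT CONVERGENCE PROOF FOR A NONMONOTONE GRADIENT METHOD IN CONSTRAINED MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorems of Zhao, Yao and Yao for their nonmonotone multiobjective gradient method. As in their work, the constraint set is closed and convex, the gradients are Lipschitz continuous on it, and the averaging parameters satisfy $\eta_{\max}<1$. One distance inequality yields two conclusions. Every accumulation point is Pareto stationary, with no lower bound assumed on the objectives. If the objectives are convex and some feasible point has values below all the reference vectors of the line search, then the iterates converge to a weak Pareto optimal point. Under their additional condition on the search directions, we also prove their linear estimate with the same constant, and show that its hypotheses force finite termination.

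**Keywords.** Gradient method; Multiobjective optimization; Nonmonotone line search; Pareto optimality; Three-point inequality.

## 1. Introduction

A constrained multiobjective optimization problem has the form

$$\min_{x\in C}F(x),\tag{1.1}$$

where the values of $F:\mathbb R^n\to\mathbb R^m$ are compared componentwise and $C\subseteq\mathbb R^n$ is the feasible set. Two basic descent methods are the steepest descent method of Fliege and Svaiter [1] and the projected gradient method of Graña Drummond and Iusem [2]. Both decrease every objective at every step.

Zhang and Hager [3] relaxed monotonicity in scalar optimization by testing a trial point against a weighted average $C_k$ of past function values. Multiobjective projected gradient methods with this rule were studied by Fazzio and Schuverdt [4] and by Zhao and Yao [5]. Zhao, Yao and Yao [6] combined the rule with the decrease condition of Fliege, Vaz and Vicente [7]. Their three theorems concern stationarity of accumulation points, convergence of the whole sequence for convex $F$, and a linear estimate for the function values. The hypotheses are recalled in Sections 2–4.

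The analysis in [6] obtains multipliers from the subdifferential of a maximum and carries them through a distance estimate. It then bounds two error series separately and invokes the quasi-Fejér theorem of [8]. The proof of the linear estimate is omitted there, with a reference to [5].

The closest later argument known to us is that of Bello-Cruz, Melo, Prudente and Serra [9, Lemma 4.1 and Theorem 4.4]. They treat a monotone method for convex composite problems, without a Lipschitz assumption. Their distance estimate already avoids multipliers, and they obtain sufficient decrease by testing it at the current iterate, as we do. To identify the limit, they quote the continuity of the subproblem's solution map and a characterization of its fixed points. For averaged line searches, De Marchi [10] bases a scalar nonconvex analysis on the sufficient decrease of $C_k$, and Pinheiro and Grapiglia [11, Lemma 4.1] prove summability of $C_k-F(x_k)$ to obtain multiobjective complexity bounds.

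Here we prove all three theorems of [6] from elementary calculus and convexity. The ingredients are classical, and the simplification comes from three choices.

1. We keep the optimal *value* of the direction subproblem in the estimates. The three-point inequality bounds the change in distance in terms of this value, and the line search bounds the same value by $d_k:=C_k-F(x_{k+1})$. No subgradients, multipliers or extra quadratic terms appear.
2. We obtain stationarity by passing to the limit in this one-step distance inequality. No continuity property of the search direction is needed.
3. In the convex case, we compare $F(x_k)$ with $C_{k-1}$ instead of $C_k$. The error caused by nonmonotonicity is then $d_{k-1}$, so one telescoping series controls every error.

The argument also removes a boundedness assumption from [6, Theorem 4.1] and avoids an unjustified step in its proof (Remark 4.1).

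Section 2 fixes the notation, and Section 3 recalls the algorithm and proves its basic properties. The convergence theorems are proved in Section 4, and Section 5 concludes.

## 2. Notations and Preliminary Results

Let $\mathbb N=\{0,1,\dots\}$ and $e=(1,\dots,1)^T\in\mathbb R^m$. The symbols $\preceq$ and $\prec$ mean $\le$ and $<$ in every component. Components of vectors in $\mathbb R^m$ are indicated by superscripts.

Throughout, $C$ is nonempty, closed and convex, and $F=(f_1,\dots,f_m)^T$ is continuously differentiable on an open set containing $C$, with Jacobian $JF$. All the gradients $\nabla f_i$ are Lipschitz continuous on $C$ with a common constant $L_{\max}>0$. Integration along a segment gives

$$F(y)\preceq F(x)+JF(x)(y-x)+\tfrac12L_{\max}\|y-x\|^2e,\qquad x,y\in C.\tag{2.1}$$

Define the continuous function

$$h(x,z):=\max_{1\le i\le m}\langle\nabla f_i(x),z-x\rangle,\qquad x,z\in C.$$

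**Definition 2.1.** A point $x^*\in C$ is *weak Pareto optimal* if no $z\in C$ satisfies $F(z)\prec F(x^*)$. It is *Pareto stationary* if no $z\in C$ satisfies $JF(x^*)(z-x^*)\prec0$, that is, if $h(x^*,z)\ge0$ for all $z\in C$.

If $F$ is convex, meaning that each $f_i$ is convex, then the gradient inequality gives

$$h(x,z)\le\max_{1\le i\le m}\big(f_i(z)-f_i(x)\big).\tag{2.2}$$

In that case, Pareto stationary points are therefore weak Pareto optimal.

The next lemma is the standard three-point inequality (cf. [12]).

**Lemma 2.1.** *Let $\varphi=\psi+\frac12\|\cdot\|^2$ with $\psi:\mathbb R^n\to\mathbb R$ convex, and let $v$ minimize $\varphi$ on a convex set $D$. Then $\varphi(v)+\frac12\|v-w\|^2\le\varphi(w)$ for all $w\in D$.*

*Proof.* For $s\in(0,1)$,

$$\varphi(v)\le\varphi\big((1-s)v+sw\big)\le(1-s)\varphi(v)+s\varphi(w)-\tfrac12s(1-s)\|v-w\|^2.$$

Subtract $(1-s)\varphi(v)$, divide by $s$, and let $s\downarrow0$. □

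## 3. The Algorithm and Properties

The method below is [6, Algorithm 3.1]. All three convergence theorems of [6] assume $\eta_{\max}<1$, so we include this condition in Step 1.

**Algorithm 3.1.**

**Step 1.** Fix $\gamma\in(0,1)$, $0\le\eta_{\min}\le\eta_{\max}<1$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2.** Stop if some $\nabla f_i(x_k)$ vanishes. Otherwise, let $v_k$ be the unique minimizer on $C-x_k$ of the strongly convex function

$$\varphi_k(v):=\max_{1\le i\le m}\langle\nabla f_i(x_k),v\rangle+\tfrac12\|v\|^2.$$

**Step 3.** Stop if $v_k=0$.

**Step 4.** Let $t_k$ be the largest $t\in\{2^{-j}:j\in\mathbb N\}$ with

$$F(x_k+tv_k)\preceq C_k+tJF(x_k)v_k+\tfrac12\gamma t\|v_k\|^2e,\tag{3.1}$$

and put $x_{k+1}=x_k+t_kv_k$.

**Step 5.** Pick $\eta_k\in[\eta_{\min},\eta_{\max}]$ and put

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+F(x_{k+1})}{Q_{k+1}}.$$

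Increase $k$ by one and return to Step 2.

For each completed iteration, write

$$d_k:=C_k-F(x_{k+1}),\qquad\delta_k:=\max_{1\le i\le m}d_k^i.$$

The value $\varphi_k(v_k)$ enters two inequalities. First, Lemma 2.1 with $w=z-x_k$ gives

$$\varphi_k(v_k)+\tfrac12\|x_k+v_k-z\|^2\le h(x_k,z)+\tfrac12\|x_k-z\|^2,\qquad z\in C.\tag{3.2}$$

Second, (3.1), $\gamma<1$ and $\varphi_k(v_k)\le\varphi_k(0)=0$ give

$$d_k\succeq-t_k\varphi_k(v_k)\,e\succeq0.\tag{3.3}$$

**Proposition 3.1.** *A point $x_k$ at which Algorithm 3.1 stops is Pareto stationary.*

*Proof.* If some $\nabla f_i(x_k)=0$, then $h(x_k,z)\ge0$ for all $z\in C$ by the definition of $h$. If $v_k=0$, then (3.2) reduces to the same inequality. □

**Lemma 3.1.** *Algorithm 3.1 is well defined, and its iterates satisfy $x_k\in C$ and $F(x_k)\preceq C_k$. At each completed iteration,*

$$t_k\ge t_{\min}:=\min\Big\{1,\frac{\gamma}{2L_{\max}}\Big\},\qquad C_{k+1}\preceq C_k-(1-\eta_{\max})d_k\preceq C_k.\tag{3.4}$$

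*Proof.* Suppose that $x_k\in C$, $F(x_k)\preceq C_k$ and $1\le Q_k\le1/(1-\eta_{\max})$, as is the case for $k=0$. The segment $[x_k,x_k+v_k]$ lies in $C$. By (2.1), every $t\in(0,\min\{1,\gamma/L_{\max}\}]$ satisfies (3.1). Hence $t_k$ exists, $t_k\ge t_{\min}$, and $x_{k+1}\in C$.

Step 5 gives $1\le Q_{k+1}\le1/(1-\eta_{\max})$ and $C_{k+1}=C_k-d_k/Q_{k+1}$. Since $d_k\succeq0$ by (3.3),

$$F(x_{k+1})=C_k-d_k\preceq C_{k+1}\preceq C_k-(1-\eta_{\max})d_k\preceq C_k.$$

This completes the induction. □

## 4. Convergence Analysis

Proposition 3.1 covers finite runs. In Theorems 4.1 and 4.2 we therefore assume, as in [6], that the algorithm does not stop. Put

$$T:=\{z\in C:F(z)\preceq C_k\text{ for all }k\}.$$

For $z\in T$ and every $N$, summing (3.4) gives $(1-\eta_{\max})\sum_{k<N}d_k\preceq C_0-C_N\preceq C_0-F(z)$. Since $d_k\succeq0$, it follows that

$$T\ne\emptyset\quad\Longrightarrow\quad\sum_k\delta_k<\infty.\tag{4.1}$$

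Both theorems rest on the following inequality.

**Proposition 4.1.** *For every completed iteration $k$ and every $z\in C$,*

$$\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2+t_kh(x_k,z)+\delta_k.\tag{4.2}$$

*Proof.* We have $x_{k+1}=(1-t_k)x_k+t_k(x_k+v_k)$. Using in turn the convexity of the squared norm, (3.2) and (3.3), we obtain

$$\begin{aligned}
\tfrac12\|x_{k+1}-z\|^2-\tfrac12\|x_k-z\|^2
&\le t_k\big(\tfrac12\|x_k+v_k-z\|^2-\tfrac12\|x_k-z\|^2\big)\\
&\le t_kh(x_k,z)-t_k\varphi_k(v_k)\\
&\le t_kh(x_k,z)+\delta_k.\qquad\square
\end{aligned}$$

### 4.1. The nonconvex case

**Theorem 4.1.** *Each accumulation point of the sequence $\{x_k\}$ generated by Algorithm 3.1 belongs to $T$ and is Pareto stationary.*

*Proof.* Let $x^*\in C$ be an accumulation point. Choose a subsequence along which $x_k\to x^*$ and $t_k\to t^*\in[t_{\min},1]$. Since $F(x_l)\preceq C_l\preceq C_k$ for $l\ge k$, continuity gives $x^*\in T$. Thus $\delta_k\to0$ by (4.1).

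Taking $z=x_k$ in (4.2) gives $\frac12\|x_{k+1}-x_k\|^2\le\delta_k$, so $x_{k+1}\to x^*$ along the same subsequence. Now fix $z\in C$ and pass to the limit in (4.2) along this subsequence. The two squared distances have the same limit, which leaves $0\le t^*h(x^*,z)$. Since $t^*>0$, the point $x^*$ is Pareto stationary. □

**Remark 4.1.** In [6, Theorem 4.1], $F$ is also assumed to be bounded from below. The proof there bounds the partial sums of $-t_kh(x_k,\hat x)$ from above, for a certain $\hat x\in C$, and infers that $h(x_k,\hat x)\to0$; see [6, (4.9)–(4.10)]. The terms are only known to be positive along a subsequence, so that inference needs a further argument. The proof above does not use this series.

### 4.2. The convex case

We use the following assumption from [4, 6].

**(A1)** $T\ne\emptyset$.

**Theorem 4.2.** *If $F$ is convex and (A1) holds, then the iterates of Algorithm 3.1 converge to a weak Pareto optimal point.*

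*Proof.* Let $z\in T$ and $k\ge1$. By (2.2) and $F(z)\preceq C_{k-1}$,

$$h(x_k,z)\le\max_{1\le i\le m}\big(C_{k-1}^i-f_i(x_k)\big)=\delta_{k-1}.$$

Insert this in (4.2), use $t_k\delta_{k-1}\le\delta_{k-1}$, and sum to obtain

$$\|x_l-z\|^2\le\|x_k-z\|^2+4\sum_{j\ge k-1}\delta_j,\qquad l\ge k\ge1.\tag{4.3}$$

The series converges by (4.1), so $\{x_k\}$ is bounded and has an accumulation point $x^*$. By Theorem 4.1 and (2.2), $x^*$ lies in $T$ and is weak Pareto optimal.

Take $z=x^*$ in (4.3). The right-hand side tends to zero as $k$ runs through a subsequence with $x_k\to x^*$, and it bounds $\|x_l-x^*\|^2$ for all $l\ge k$. Hence the whole sequence converges to $x^*$. □

The linear estimate in [6] uses one more assumption.

**(A2)** There is $c>0$ such that $\langle\nabla f_i(x_k),v_k\rangle\le-c\|\nabla f_i(x_k)\|$ for every $i$ and every completed iteration $k$.

For the reason given in Remark 4.2, we now allow finite runs as well. The idea of bounding the next gradient by the current one and then contracting the reference values goes back to [3].

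**Theorem 4.3.** *Let $F$ be convex, and let (A1) and (A2) hold. Let $x^*$ be the limit of the iterates of Algorithm 3.1, or the last iterate if it stops. Choose $\rho>0$ with $\|x_k\|\le\rho$ for all iterates, and put*

$$\alpha:=ct_{\min}(1-\gamma),\qquad b:=(\rho+\|x^*\|)(1+2L_{\max}),\qquad\theta:=1-\frac{\alpha(1-\eta_{\max})}{\alpha+b}\in(0,1).$$

*Then $x^*$ is weak Pareto optimal, and every iterate satisfies*

$$F(x_k)-F(x^*)\preceq\theta^k\big(F(x_0)-F(x^*)\big).$$

*Proof.* The existence and optimality of $x^*$ follow from Theorem 4.2, or from Proposition 3.1 and (2.2).

Fix $i$ and a completed iteration $k$, and write $g=\nabla f_i(x_k)$. From $\varphi_k(v_k)\le0$ we get $\frac12\|v_k\|^2\le-\langle g,v_k\rangle$. This gives $\|v_k\|\le2\|g\|$ and, together with (3.1) and (A2),

$$d_k^i\ge-(1-\gamma)t_k\langle g,v_k\rangle\ge\alpha\|g\|.$$

Lipschitz continuity yields $\|\nabla f_i(x_{k+1})\|\le(1+2L_{\max})\|g\|$. By convexity, therefore,

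$$C_k^i-f_i(x^*)=d_k^i+f_i(x_{k+1})-f_i(x^*)\le d_k^i+b\|g\|\le\frac{\alpha+b}{\alpha}\,d_k^i.$$

Substituting this lower bound for $d_k^i$ into (3.4) gives

$$C_{k+1}^i-f_i(x^*)\le\theta\big(C_k^i-f_i(x^*)\big).$$

Iterate, and use $C_0=F(x_0)$ and $F(x_k)\preceq C_k$. □

**Remark 4.2.** Assumptions (A1) and (A2) force Algorithm 3.1 to stop, even without convexity. At a completed iteration no gradient vanishes, so (A2) and the Cauchy–Schwarz inequality give $\|v_k\|\ge c$. Then (4.2) with $z=x_k$ gives $\delta_k\ge\frac12c^2t_{\min}^2$. By (4.1), this can happen only finitely often.

Consequently, the hypotheses of [6, Theorem 4.3] cannot be met under the standing convention of [6] that the run is infinite. Theorem 4.3 contains that statement and also applies to finite runs, which can be arbitrarily long. For example, take $n=m=1$, $C=[0,\infty)$, $F(x)=x$ and $x_0=N\in\mathbb N$. Then $x_k=N-k$ for $0\le k\le N$, (A1) holds, and (A2) holds with $c=1$.

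## 5. Conclusion

For Lipschitz continuous gradients and $\eta_{\max}<1$, the convergence of the method of [6] follows from the distance inequality (4.2) and the single series (4.1). Testing (4.2) at the current iterate and at an arbitrary feasible point gives stationarity of accumulation points. For convex objectives under (A1), testing it at a point of $T$ gives convergence of the whole sequence.

Adding (A2) yields the linear estimate with its original constant, but also forces finite termination. A linear rate for infinite runs must therefore rest on a different hypothesis.
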